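\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Can any method see population structure that principal component scores miss?\\[5mm]
\large Running headline: The resolution limit of PC scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component scores give the standard picture of population structure in genetic data. With $n$ individuals and $p$ unlinked markers, two populations merge in this picture when their differentiation $F$ falls below $(np)^{-1/2}$. Patterson, Price and Reich conjectured that every other method fails at the same point. We determine the exact limit for all methods in the Balding--Nichols model, with arbitrary numbers and frequencies of alleles. The threshold is $nF^2M=1$, where $M$ is the sum of $\pi(1-\pi)/(\pi+F/2)$ over all ancestral allele frequencies $\pi$. This proves the conjecture for common unlinked markers. For blocks of linked markers, the usual scores can miss the limit by an arbitrarily large factor, and rare haplotypes lower the limit as far as $(2np)^{-1}$. We also explain why principal components are effective. For common alleles and $p\gg n$, the least squares criterion of principal component analysis, applied to haplotypes, can asymptotically replace the full likelihood. This holds for any number of populations and any distribution of ancestry.
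\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is usually the first analysis applied to a genetic data set. The individuals are plotted by their leading principal component (PC) scores, and clusters or gradients are read as differences in ancestry. A plot with no visible pattern is commonly taken as evidence of a homogeneous sample.

Sample eigenvectors are inconsistent in high dimension (Paul, 2007; Johnstone \& Lu, 2009), so the success of these plots calls for an explanation. Hellton \& Thoresen (2017) gave one. Genetic drift perturbs a large share of all markers, such a pervasive signal has an eigenvalue proportional to the dimension, and the sample scores then converge to a linear image of the population scores. Their result describes a signal that eventually dominates the noise. It does not say how weak a pervasive signal may be, or whether an empty plot reflects a limit of PCA or a limit of the data.

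Patterson, Price \& Reich (2006) predicted that two equally large populations become invisible to PCA when their fixation index falls below $(np)^{-1/2}$. They further conjectured that this is a limit for every method; see also Bridges et al. (2011). On the other hand, methods based on haplotypes resolve finer structure than PCA in practice (Lawson et al., 2012). To our knowledge, the exact limit has not been established in either situation.

We first describe the model and review earlier results. We then introduce an effective number of alleles, and use it to say when drift is pervasive. The main result gives the exact threshold at which the population scores can be recovered by any method. One formula covers common variants, where the transition is that of a spiked matrix, very rare haplotypes, where it is that of a random graph, and every mixture in between. Next we show, for arbitrary population structure, that the PCA criterion is asymptotically as informative as the likelihood. Finally we compute the threshold of ordinary PCA, which gives a necessary and sufficient condition for it to reach the limit.

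\section{Principal component analysis and population structure}
\subsection{Methods and notation}
We use the model of Balding \& Nichols (1995), with admixture as in Falush, Stephens \& Pritchard (2003). There are $n$ diploid individuals and $p$ independent loci. Locus $k$ has $A_k\ge2$ alleles, with positive ancestral frequencies $\pi_k=(\pi_{k1},\dots,\pi_{kA_k})$. A locus may be one single nucleotide polymorphism (SNP), or a block of linked SNPs whose alleles are its haplotypes.

There are $K$ source populations. Their allele frequencies are independent over sources and loci, with
\[
f_k^{(l)}\sim\text{Dirichlet}(\alpha\pi_k),\qquad \alpha=(1-F)/F,\qquad l=1,\dots,K.
\]
Thus $\var f^{(l)}_{ka}=F\pi_{ka}(1-\pi_{ka})$, and $F$ is the fixation index $F_{ST}$. Individual $i$ has ancestry proportions $q_i=(q_{i1},\dots,q_{iK})$. The $q_i$ are iid with law $\nu$ and independent of the frequencies. Given all of these, the observed gene copies $X_{ik1},X_{ik2}$ are independent draws from
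\[
f_{ik}=\sum_l q_{il}f_k^{(l)}.
\]
We write $X$ for the full data and $\theta_{ij}=\ip{q_i}{q_j}$. When $K=2$, the \emph{population scores} are $z_i=q_{i1}-q_{i2}$, and $z=(z_1,\dots,z_n)^T$. Two equally likely populations without admixture correspond to $z_i=\pm1$.

PCA requires a numerical coding. A \emph{marker} is a non-empty proper subset $B$ of the alleles at one locus. Let $g_{iB}\in\{0,1,2\}$ count the copies of individual $i$ that lie in $B$, and let $\pi_B$ and $\hat\pi_B$ be the ancestral and sample frequencies. The data matrix has entries
\begin{equation}\label{coding}
(g_{iB}-2\hat\pi_B)\sqrt{w(\hat\pi_B)/2},
\end{equation}
with monomorphic markers omitted. In the usual \emph{SNP coding}, each SNP gives one marker, the set of haplotypes carrying its variant, and $w(\pi)=1/\{\pi(1-\pi)\}$. In the \emph{haplotype coding}, each allele is a marker and $w(\pi)=1/\pi$. The vector $\hat z^{\rm PC}$ of first PC scores is the leading eigenvector of the $n\times n$ Gram matrix of \eqref{coding}.

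Sign and scale do not affect a plot. We therefore measure an estimator $\hat z$ by $\cos^2(\hat z,z)=\ip{\hat z}{z}^2/(|\hat z|^2|z|^2)$, read as zero if either vector vanishes. Limits are taken as $n\to\infty$, and $p$, $F$ and the $\pi_k$ may depend on $n$.

\subsection{Summary of earlier results}
The prediction of Patterson et al. (2006) was based on the spiked covariance transition of Baik, Ben Arous \& P\'ech\'e (2005). For independent biallelic markers, Blum et al. (2009) proved sufficient conditions for spectral clustering, and Bryc, Bryc \& Silverstein (2013) proved separation of the leading eigenvalues. A recent preprint (arXiv:2612.29368) establishes a transition for PCA in a spatial model with migration. These results describe spectral methods, and do not give the exact limit over all methods.

Such limits are known for spiked models with Gaussian noise (Banks et al., 2018; Perry et al., 2018; Lelarge \& Miolane, 2019). Closest to our setting, Montanari \& Wu (2024) treated $p/n\to\infty$ with Gaussian noise and iid sub-Gaussian loadings whose first and third moments vanish. They proved that the mutual information agrees with that of a symmetric Gaussian model, and pointed out the connection with the Gram matrix. For unlinked genotypes, Lawson et al. (2012) argued by normal approximation that PCA and likelihood methods use the same information.

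Very rare haplotypes lead to a different theory, since individuals who share one are joined in a sparse graph. The threshold for the sparse two-block model is due to Mossel, Neeman \& Sly (2015, 2018) and Massouli\'e (2014), and Heimlicher, Lelarge \& Massouli\'e (2012) proposed its extension to labelled edges. Our formula is consistent with theirs if a shared allele is viewed as a labelled edge. These edges are strongly dependent, however, since each allele joins all its carriers.

From this literature we take the truncated second moment method and the use of self-avoiding paths (see also Hopkins \& Steurer, 2017). The step that makes the first of these sharp here is a change of variables. Once suitably pooled allele frequencies are revealed, the signal is driven by independent variables whose moments are at most Gaussian, however rare the alleles are.

\section{Pervasiveness and the effective number of alleles}
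Drift changes every allele frequency, so all loadings are non-zero. What matters for weak signals is how the information is spread over the loci.

\begin{definition}[Pervasive drift]\label{pervasive}
The effective number of alleles is
\[
M=\sum_{k=1}^pM_k,\qquad M_k=\sum_{a=1}^{A_k}\frac{\pi_{ka}(1-\pi_{ka})}{\pi_{ka}+F/2}.
\]
The drift is pervasive if $\log p+(1+\max_kM_k)\log^2n=o(M)$.
\end{definition}

If all frequencies at a locus are much larger than $F$, then $M_k\approx A_k-1$. An allele much rarer than $F$ counts for only about $2\pi_{ka}/F$.

\subsection{Pervasiveness and PCA}
Let $R_k$ be the covariance matrix of the variables $\sqrt{w(\pi_B)}\,1\{Y\in B\}$, where $Y\sim\pi_k$ and $B$ runs over the markers at locus $k$. Let $R$ be block diagonal with blocks $R_k$. In the SNP coding, $R$ is the correlation matrix describing linkage disequilibrium.

For $K=2$ the coded data follow a one-factor model, whose loading vector has expected squared length $F\tr R$. In the SNP coding this is proportional to the number of variables, as argued by Hellton \& Thoresen (2017). The noise in the Gram matrix is governed by $\tr R^2$. The quantity relevant to PCA is therefore the familiar effective number of markers,
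\[
M_R=\frac{(\tr R)^2}{\tr R^2}\le\operatorname{rank}R\le M_0,\qquad M_0=\sum_k(A_k-1).
\]
In the haplotype coding, $R_k=I-\sqrt{\pi_k}\sqrt{\pi_k}^{\,T}$ is a projection, and $M_R=M_0$.

\subsection{Applications}
In the following examples $F\to0$.

\subsubsection{Example 1: Unlinked SNPs}
Let $A_k=2$, with frequencies bounded away from zero. Then $M_R=p$ and $M\sim p$.

\subsubsection{Example 2: Blocks of linked SNPs}
Let every block have $A$ equally frequent haplotypes, where $A$ is a fixed multiple of four. Let SNP $j$ be carried by haplotypes $1,\dots,j$, for $j<A$. Then $M\sim(A-1)p$. For $j\le l$, the squared correlation of two SNPs is $j(A-l)/\{l(A-j)\}$. This is at least $1/9$ when $j,l\in[A/4,3A/4]$. Hence the SNP coding has $\tr R_k^2\ge A^2/36$ and $M_R\le36p$, however large $A$ is.

\subsubsection{Example 3: Rare haplotypes}
We always have $M\le2p/F$. If all haplotype frequencies are $o(F)$ uniformly, then $M\sim2p/F$.

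\section{Asymptotic results for the scores}
The main result uses three conditions.
\begin{itemize}
\item[(C1)] The differentiation is weak: $F\log p\to0$.
\item[(C2)] The drift is pervasive in the sense of Definition~\ref{pervasive}.
\item[(C3)] $K=2$, and the law of $z_i$ is fixed, has variance $\omega>0$ and satisfies $\E e^{tz_i}\le e^{\omega t^2/2}$ for all real $t$.
\end{itemize}
Condition (C3) holds with $\omega=1$ for two equally likely populations. It also holds for admixture proportions with a uniform or any other symmetric beta law. There is no lower bound on the allele frequencies, and no upper bound on the number of alleles.

\begin{theorem}\label{limit}
Assume (C1)--(C3), and put
\[
\kappa=\omega^2nF^2M.
\]
Estimators and tests may use $F$, $\nu$ and all $\pi_k$.
\begin{itemize}
\item[(a)] If $\limsup\kappa<1$, then $\E\cos^2(\hat z,z)\to0$ for every estimator. Moreover, the law of $X$ is contiguous to that of a homogeneous sample, in which all $2n$ copies at locus $k$ are drawn from one frequency vector $u_k\sim{\rm Dirichlet}(2\alpha\pi_k)$, independently over loci.
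\item[(b)] If $FM\to0$, then $\E\cos^2(\hat z,z)\to0$ for every estimator.
\item[(c)] If $\liminf\kappa>1$ and $\liminf FM>0$, then some estimator has $\liminf\E\cos^2(\hat z,z)>0$.
\end{itemize}
\end{theorem}

All proofs are in the Appendix. Contiguity means that below the threshold, every test of homogeneity whose level tends to zero also has power tending to zero. Part (b) covers the case where a single genome is too uninformative to be placed, even with known source frequencies. When $M$ is at least of order $n$, the first condition in (c) implies the second. In high dimension the threshold is therefore exactly $\kappa=1$.

\subsection{The PCA criterion as a likelihood}
We now turn to common alleles.
\begin{itemize}
\item[(C4)] There is a constant $\pi_0>0$ such that $\pi_{ka}\ge\pi_0$ for all $k$ and $a$.
\end{itemize}
Under (C4), $M\sim M_0\asymp p$ as $F\to0$. Let $G$ be the Gram matrix of the haplotype coding, standardized by the ancestral frequencies:
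\[
G_{ij}=\sum_{k,a}\frac{(g_{ika}-2\pi_{ka})(g_{jka}-2\pi_{ka})}{2\pi_{ka}}.
\]
Here $g_{ika}$ counts allele $a$ at locus $k$. Knowing $G$ is the same as knowing its eigenvalues and all its PC scores. Let $\Pi$ be the exact posterior law of $q=(q_1,\dots,q_n)$ given $X$, and define
\begin{equation}\label{pseudo}
\tilde\Pi(dq)\propto\exp\Big\{-\frac1{2M_0}\sum_{i<j}\big(G_{ij}-2FM_0\ip{q_i}{q_j}\big)^2\Big\}\prod_i\nu(dq_i).
\end{equation}
Apart from the diagonal, the exponent is the criterion for low-rank approximation of $G$ that PCA minimizes.

\begin{theorem}\label{sufficient}
Assume (C4). There is a constant $C$, depending only on $\pi_0$, such that for every $K$, every $\nu$ and all $n,p,F$ with $nF\le1/C$,
\[
\frac1n\E\KL(\Pi\,\|\,\tilde\Pi)\le C\,nF^2p\,\big(\sqrt{nF}+n^{-1/2}\big).
\]
In particular, the bound tends to zero when $p/n\to\infty$ and $F=O((np)^{-1/2})$.
\end{theorem}

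This has a consequence for each plotted individual. Write $\Delta_n\to0$ for the bound. By the chain rule for relative entropy, there is an $r\le n\Delta_n^{1/2}$ for which the two conditional laws of $q_{r+1}$ given $q_1,\dots,q_r$ have expected divergence at most $\Delta_n^{1/2}$. By Pinsker's inequality, their expected total variation distance is at most $\Delta_n^{1/4}$. By symmetry, the same holds for every $q_j$ with $j>r$. Thus, once a vanishing fraction of reference individuals has known ancestry, the PC decomposition places any other individual as well as the full data do, for every bounded loss.

\subsection{The threshold of the leading scores}
The next result concerns PCA as it is run in practice, with sample frequencies and no knowledge of $F$. Its form is the one expected from spiked models, and we derive it from the universality theorem of Brailovskaya \& van Handel (2024).

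\begin{theorem}\label{pca}
Assume (C3) and (C4). Use either coding, with at least one and at most a fixed number of markers per locus. Suppose that $p/(n\log^4n)\to\infty$, $\log p\le\sqrt n$ and $\omega^2nF^2M_R\to\kappa_R\in(0,\infty)$. Then
\[
\cos^2(\hat z^{\rm PC},z)\stackrel{P}{\to}\max\{0,\,1-1/\kappa_R\}.
\]
\end{theorem}

These assumptions imply (C1), (C2) and $FM\to\infty$, so Theorems~\ref{limit} and \ref{pca} can be compared.

\begin{corollary}\label{iff}
In the setting of Theorem~\ref{pca}, let $\kappa\to\kappa_*$ and $M_R/M\to\varrho\in(0,1]$. No method recovers the scores if $\kappa_*<1$, and some method does if $\kappa_*>1$. PCA does so if and only if $\kappa_*>1/\varrho$. Hence PCA reaches the limit if and only if $\varrho=1$.
\end{corollary}

Here recovery means that $\liminf\E\cos^2>0$. The condition $\varrho=1$ says that the coefficient of variation of the $M_0$ largest eigenvalues of $R$ tends to zero.

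\section{Implications for visualization of population structure}
We take $\omega=1$ and return to the three examples.

\subsection{Case I: The plot reaches the limit}
For common unlinked SNPs, no method shows the two populations when $F\le(1-\epsilon)(np)^{-1/2}$. This holds whenever $p\gg\log^2n$, and proves the conjecture of Patterson et al. (2006) in the present model. In the range of Theorem~\ref{pca}, the ordinary score plot becomes informative as soon as $F\sim(1+\epsilon)(np)^{-1/2}$. Sparse PCA, nonlinear embeddings and likelihood methods cannot lower this threshold.

\subsection{Case II: The coding hides the structure}
In Example 2 the limit is $F=\{np(A-1)\}^{-1/2}$. It is the same as if all $(A-1)p$ SNPs were unlinked. Ordinary PCA needs $F$ of at least $(36np)^{-1/2}$, and the ratio of the two thresholds is unbounded in $A$. Between them, the usual scores are uncorrelated with ancestry although ancestry can be recovered. The loss is due to the coding alone, since PCA of the haplotype coding has $\varrho=1$.

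\subsection{Case III: Rare haplotypes}
In Example 3 the threshold is $2npF=1$, so the critical $F$ is of the order of the square of that in Case I. An individual carries $2p$ gene copies. Each is identical by descent, with probability $F$, to each of about $n$ copies in the same population. The threshold is thus the point where the graph of shared haplotypes has mean degree one. Since $M\le2p/F$, no allele spectrum gives a lower limit.

\section{Discussion}
Pervasiveness explains more than the consistency of score plots. When drift is spread over many loci with common alleles, each locus matters only through pairwise similarities, and the Gram matrix collects these. For two sources, properly coded scores become informative at the earliest point at which any method can.

The results have limits. The case $\kappa=1$ is not covered. The estimator in Theorem~\ref{limit}(c) and the posterior \eqref{pseudo} use the ancestral frequencies, which for rare alleles would require a large reference panel. Without them the impossibility statements remain true, but the limit need not be attainable. The model has no mutation or recombination within a block after the populations split. Finally, Theorem~\ref{sufficient} concerns all PC scores together. For many populations, or very unequal ones, results for Gaussian noise (Banks et al., 2018; Lelarge \& Miolane, 2019) suggest that the leading scores alone do not reach the limit.

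\section*{References}
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt}\small
\item \emph{A high-dimensional theory of PCA in spatial population genetics} (2026). Preprint arXiv:2612.29368.
\item Baik, J., Ben Arous, G. \& P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} \textbf{33}, 1643--1697.
\item Balding, D. J. \& Nichols, R. A. (1995). A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. \emph{Genetica} \textbf{96}, 3--12.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. \& Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} \textbf{64}, 4872--4894.
\item Benaych-Georges, F. \& Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} \textbf{227}, 494--521.
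\item Blackwell, D. \& MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1}, 353--355.
\item Blum, A., Coja-Oghlan, A., Frieze, A. \& Zhou, S. (2009). Separating populations with wide data: a spectral analysis. \emph{Electron. J. Stat.} \textbf{3}, 76--113.
\item Brailovskaya, T. \& van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} \textbf{34}. arXiv:2201.05142.
\item Bridges, M. et al. (2011). Genetic classification of populations using supervised learning. \emph{PLoS ONE} \textbf{6}. arXiv:1012.3555.
\item Bryc, K., Bryc, W. \& Silverstein, J. W. (2013). Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. \emph{Theor. Popul. Biol.} \textbf{89}, 34--43.
\item Falush, D., Stephens, M. \& Pritchard, J. K. (2003). Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. \emph{Genetics} \textbf{164}, 1567--1587.
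\item Heimlicher, S., Lelarge, M. \& Massouli\'e, L. (2012). Community detection in the labelled stochastic block model. Preprint arXiv:1209.2910.
\item Hellton, K. H. \& Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? \emph{Scand. J. Stat.} \textbf{44}, 581--597.
\item Hopkins, S. B. \& Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proc. FOCS}, 379--390.
\item Johnstone, I. M. \& Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} \textbf{104}, 682--693.
\item Lawson, D. J., Hellenthal, G., Myers, S. \& Falush, D. (2012). Inference of population structure using dense haplotype data. \emph{PLoS Genet.} \textbf{8}, e1002453.
\item Lelarge, M. \& Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} \textbf{173}, 859--929.
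\item Marchal, O. \& Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} \textbf{22}, no. 54.
\item Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{Proc. STOC}, 694--703.
\item Montanari, A. \& Wu, Y. (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. \emph{Ann. Statist.} \textbf{52}. arXiv:2211.00488.
\item Mossel, E., Neeman, J. \& Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} \textbf{162}, 431--461.
\item Mossel, E., Neeman, J. \& Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} \textbf{38}, 665--708.
\item Patterson, N., Price, A. L. \& Reich, D. (2006). Population structure and eigenanalysis. \emph{PLoS Genet.} \textbf{2}, e190.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} \textbf{17}, 1617--1642.
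\item Perry, A., Wein, A. S., Bandeira, A. S. \& Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} \textbf{46}, 2416--2451.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}, 389--434.
\end{list}

\appendix
\section*{Appendix}
Constants $C,c>0$ may change from line to line, and $F\le1/2$ throughout. We drop the index $k$ when one locus is considered. A variable $Z$ is called $v$-sub-Gaussian if $\E e^{tZ}\le e^{vt^2/2}$ for all real $t$.

\section{Proof of Theorem \ref{limit}}
Condition (C2) implies $p\to\infty$, so $F\to0$ by (C1).

\subsection{Moments at one locus}
Define
\[
s_a=\frac1{2\alpha\pi_a+1},\qquad m=\sum_as_a\pi_a(1-\pi_a),\qquad
h(x,y)=\sum_as_a(1\{x=a\}-\pi_a)(1\{y=a\}-\pi_a).
\]
Then $m_k\le1$ and $m_k=(1+O(F))FM_k/2$. Let $Y,Y'$ be independent with law $\pi$. We have $|h|\le2$, $\E h(x,Y)=0$ and $\E h(Y,Y)=m$.

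\begin{lemma}\label{moments}
We have
\begin{equation}\label{key}
\E h(Y,Y')^2+\tfrac F2\E h(Y,Y)^2\le(1+CF)\,Fm/2.
\end{equation}
Fix the ancestries. Let $X_1,\dots,X_4$ be distinct gene copies at the locus, the first two belonging to individuals $i$ and $j$. Then
\begin{gather*}
\E h(X_1,X_2)=F\theta_{ij}m,\qquad \E h(X_1,X_2)^2\le\E h(Y,Y')^2+F\theta_{ij}\E h(Y,Y)^2,\\
|\E h(X_1,X_2)h(X_1,X_3)|\le CF^2m,\qquad |\E h(X_1,X_2)h(X_3,X_4)|\le C(F^2m^2+F^3m).
\end{gather*}
\end{lemma}

\begin{proof}
Put $S=\diag(s_a)$ and $\Sigma=\diag(\pi)-\pi\pi^T\preceq\diag(\pi)$. Then
\[
\E h(Y,Y')^2=\tr(S\Sigma S\Sigma)\le\sum_as_a^2\pi_a^2(1-\pi_a).
\]
Also $h(x,x)=s_x(1-\pi_x)^2+\sum_{a\ne x}s_a\pi_a^2$, and the last sum is at most $1/(2\alpha)$. Hence
\[
\E h(Y,Y)^2\le\sum_as_a^2\pi_a(1-\pi_a)+m/\alpha.
\]
Since $F\le1/\alpha$ and $s_a\{\pi_a+1/(2\alpha)\}=1/(2\alpha)$, the left side of \eqref{key} is at most $(1+1/\alpha)m/(2\alpha)$. This proves \eqref{key}.

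For the rest we use the urn scheme of Blackwell \& MacQueen (1973). Each copy chooses a source, the copies from each source are partitioned by Ewens' law with parameter $\alpha$, and the blocks receive independent alleles from $\pi$. The first two copies share a block with probability $F\theta_{ij}$. For at most four copies, a partition with $r$ fewer blocks than copies has probability at most $6F^r$.

The first two formulas follow directly. In the other two, a partition contributes zero if a copy that occurs only once in the product is a singleton. For the third formula, this leaves $\{1\}\{23\}$ and $\{123\}$. For the fourth, it leaves the three pairings and $\{1234\}$. Now use $\E h(Y,Y')^2\le CFm$ and $\E h(Y,Y)^2\le2m$.
\end{proof}

Put $\delta=(f^{(1)}-f^{(2)})/2$, $v=\sum_as_a\delta_a^2$ and $V=\sum_kv_k$. Then $\E v=Fm/2$. Moreover $\E v^2\le\E\{\sum_as_a(f^{(1)}_a-\pi_a)^2\}^2$, which is the last expectation in Lemma~\ref{moments} for four copies from one source. Hence $\var V\le CF^4\sum_k(M_k^2+M_k)$, and (C2) gives
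\begin{equation}\label{V}
4n\omega^2\E V=(1+o(1))\kappa,\qquad V/\E V\stackrel{P}{\to}1.
\end{equation}

\subsection{Part (a)}
\paragraph{Change of variables.}
Obtain $f^{(l)}$ by normalizing independent variables $\Gamma_a^{(l)}\sim\text{Gamma}(\alpha\pi_a)$. Set
\[
u_a=\frac{\Gamma_a^{(1)}+\Gamma_a^{(2)}}{\sum_c(\Gamma_c^{(1)}+\Gamma_c^{(2)})},\qquad
b_a=\frac{\Gamma_a^{(1)}-\Gamma_a^{(2)}}{\Gamma_a^{(1)}+\Gamma_a^{(2)}},\qquad \beta=\sum_au_ab_a.
\]
Gamma variables normalized by their sum are independent of that sum. Therefore $u\sim\text{Dirichlet}(2\alpha\pi)$, the $b_a$ are independent of each other and of $u$, and $(1+b_a)/2\sim\text{Beta}(\alpha\pi_a,\alpha\pi_a)$. For the same reason, $\beta$ is independent of $(f^{(1)},f^{(2)})$, and $(1+\beta)/2\sim\text{Beta}(\alpha,\alpha)$.

The variable $b_a$ is symmetric, and
\[
\E b_a^{2r}=\prod_{j=1}^r\frac{2j-1}{2\alpha\pi_a+2j-1}\le(2r-1)!!\,s_a^r.
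\]
So $b_a$ has variance $s_a$ and is $s_a$-sub-Gaussian. The same holds for $\beta$ with $1/(2\alpha+1)\le F$ in place of $s_a$. From $f_a^{(1)}=u_a(1+b_a)/(1+\beta)$ and $f_a^{(2)}=u_a(1-b_a)/(1-\beta)$ we get
\[
\delta_a=\frac{u_a(b_a-\beta)}{1-\beta^2},\qquad f_i=u+(z_i-\beta)\delta.
\]

Let $Q$ be the joint law of $(u,X)$ for the homogeneous sample. Let $\xi=(z,b)$, which is independent of $u$, and let $L_\xi$ be the likelihood ratio of $X$ given $(u,\xi)$ with respect to $Q(\cdot\mid u)$. Primes denote quantities built from an independent copy $\xi'$ and the \emph{same} $u$. Since $\sum_a\delta'_a=0$,
\[
t:=\sum_a\frac{\delta_a\delta_a'}{u_a}=\frac1{1-\beta^2}\sum_ab_a\delta_a'.
\]
Each gene copy contributes to $\E_Q(L_\xi L_{\xi'}\mid u)$ the non-negative factor $\sum_af_{ia}f'_{ia}/u_a=1+(z_i-\beta)(z_i'-\beta')t$. With $\rho=\ip z{z'}/n$ and $\bar z=\sum_iz_i/n$, this gives
\begin{equation}\label{second}
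\E_Q(L_\xi L_{\xi'}\mid u)\le\exp\Big(\sum_kc_kt_k+\sum_kd_k\beta_kt_k\Big),
\quad c_k=2n(\rho-\bar z\beta_k'),\quad d_k=2n(\beta_k'-\bar z').
\end{equation}

\paragraph{Truncation.}
Let $\eta^2=3\log p/\alpha$ and $J_k=1\{|\beta_k|\le\eta\}$. All $J_k$ equal one with probability at least $1-2p^{-2}$. Since $\kappa$ is bounded, (C1) and (C2) give
\begin{equation}\label{eta}
\eta\to0,\qquad nF\eta^2=O(\log p/M)\to0,\qquad n\E V=O(1).
\end{equation}
At one locus, put $e_a=\E(J\beta\delta_a\mid u)/u_a$ and $y=\sum_ae_a\delta_a$. Then $y'=\E(J\beta t\mid u,\xi')$. The second formula for $t$ gives $y'^2\le2\eta^2v'$ for large $n$, and so also $y^2\le2\eta^2v$. We claim that
\begin{equation}\label{T}
T:=n\sum_kJ_k(\beta_k-\bar z)y_k=O_P(1).
\end{equation}

First, by the Cauchy--Schwarz inequality,
\[
0\le\E(J\beta y\mid u)=\sum_au_ae_a^2\le2\E(\beta^2\mid u)\E\Big\{\sum_au_a(b_a-\beta)^2\,\Big|\,u\Big\}
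=2\sum_cs_cu_c^2\sum_{a\ne a'}s_au_au_{a'}.
\]
Weighting the law of $u$ by $u_au_{a'}$ gives the Dirichlet law with parameters $\lambda_c=2\alpha\pi_c+1\{c\in\{a,a'\}\}$. As $s_c(\lambda_c+1)\le2$, the mean of $\sum_cs_cu_c^2$ under this law is at most $2/(2\alpha+3)\le F$. Also $\E u_au_{a'}\le\pi_a\pi_{a'}$. Hence $0\le\E J\beta y\le2Fm=4\E v$, and $n\sum_kJ_k\beta_ky_k$ has bounded mean. Since $\beta_k$ is independent of $v_k$, its variance is at most $2n^2\eta^2F\E V\to0$.

Second, $\E Jy=0$ by the symmetry $b\mapsto-b$. So $n\bar z\sum_kJ_ky_k$ has second moment at most $2n\eta^2\E V\to0$. This proves \eqref{T}.

Choose $\kappa_1>\limsup\kappa$ and $\epsilon>0$ with $(1+\epsilon)^4\kappa_1<1$. Let $\mathcal G$ be the event, determined by $(u,\xi)$, that all $J_k=1$ and
\[
4n\omega^2V\le\kappa_1,\quad |z|^2\le(1+\epsilon)\omega n,\quad \sqrt n|\bar z|\le D,\quad |T|\le D,\quad n\sum_k\beta_k^2v_k\le DF.
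\]
By \eqref{V}, \eqref{T} and Markov's inequality, $\limsup_nP(\mathcal G^c)\to0$ as $D\to\infty$.

\paragraph{The second moment.}
On $\mathcal G$ we may replace $t_k$ by $J_kt_k$ in \eqref{second}. Fix $(u,\xi')$ satisfying $\mathcal G'$, and fix $z$ with $\sqrt n|\bar z|\le D$. We integrate over $b$ without restriction. The loci are then independent, and $\sum_ab_a\delta_a'$ is $v'$-sub-Gaussian.

The variable $Jt$ is symmetric, and $|Jt|\le|\sum_ab_a\delta_a'|/(1-\eta^2)$. Comparing hyperbolic cosines shows that it is $(1-\eta^2)^{-2}v'$-sub-Gaussian. Since $|J\beta t|\le\eta|Jt|$, the centred variable $J\beta t-y'$ is $C\eta^2v'$-sub-Gaussian. H\"older's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$ now bounds the integral by
\[
\exp\Big\{\frac{1+\epsilon}{2(1-\eta^2)^2}\sum_kc_k^2v_k'+2T'+C_\epsilon\eta^2\sum_kd_k^2v_k'\Big\}.
\]
By \eqref{eta} and the definition of $\mathcal G'$,
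\[
\eta^2\sum_kd_k^2v_k'\le8\eta^2(DnF+D^2nV')\to0,\qquad
\sum_kc_k^2v_k'\le\frac{\kappa_1}{\omega^2}\big(\sqrt n|\rho|+D\eta\big)^2.
\]
For large $n$ the bound is therefore at most $C_D\exp\{(1+\epsilon)^3\kappa_1n\rho^2/(2\omega^2)\}$. Given $z'$, the variable $\sqrt n\rho$ is $(1+\epsilon)\omega^2$-sub-Gaussian by (C3). Since $(1+\epsilon)^4\kappa_1<1$, integration over $z$ yields
\begin{equation}\label{bounded}
\E_Q\E_{\xi,\xi'}\big\{1_{\mathcal G}1_{\mathcal G'}(1+n\rho^2)L_\xi L_{\xi'}\big\}\le C_D.
\end{equation}

For any event $\mathcal E$ determined by $X$, \eqref{bounded} and the Cauchy--Schwarz inequality give $P(\mathcal E)\le P(\mathcal G^c)+\{C_DQ(\mathcal E)\}^{1/2}$. This proves contiguity. For any unit vector $\hat z(X)$, the same inequality for the trace inner product gives
\[
\E\big\{1_{\mathcal G}\ip{\hat z}z^2/n\big\}=\E_Q\big\langle\hat z\hat z^T,\E_\xi(1_{\mathcal G}L_\xi zz^T/n)\big\rangle\le(C_D/n)^{1/2}.
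\]
Let $n\to\infty$ and then $D\to\infty$. Since $|z|^2/n\to\omega$, part (a) follows. \qed

\subsection{Part (b)}
Reveal all source frequencies $f$. The individuals are then independent. Let $P_x$ be the law of the genotypes of one individual with score $x$, and let $P_\pi$ be their law under the ancestral frequencies. Squared Hellinger distance is convex, and subadditive over products. Hence, uniformly in $x$, the squared distance between $P_x$ and $P_\pi$ is at most
\[
2\sum_{k,a}\sum_{l=1}^2\Big(\sqrt{f^{(l)}_{ka}}-\sqrt{\pi_{ka}}\Big)^2.
\]
The mean of this sum is at most $4\sum_{k,a}\min\{F(1-\pi_{ka}),2\pi_{ka}\}\le CFM\to0$. Since $\E z_1=0$,
\[
\E|\E(z_1\mid f,X)|\le\E\sup_x\|P_x-P_\pi\|_1\to0.
\]
For a unit vector $\hat z(X)$, conditional independence gives $\E\ip{\hat z}z^2\le1+\E|\E(z\mid f,X)|^2=o(n)$. \qed

\subsection{Part (c)}
Put $\mu_k=2Fm_k$ and $\mu=\sum_k\mu_k\sim F^2M$. For an edge $e=\{i,j\}$ between two individuals, define
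\[
H_e^k=\sum_{c,c'=1}^2h_k(X_{ikc},X_{jkc'})-\mu_k.
\]
Since $\theta_{ij}=(1+z_iz_j)/2$, Lemma~\ref{moments} gives $\E(H_e^k\mid z)=\mu_kz_iz_j$. It also gives
\begin{equation}\label{pairs}
\sum_k|\E(H_e^kH_{e'}^k\mid z)|\le
\begin{cases}
a_0+a_1z_iz_j,&e=e'=\{i,j\},\\
C\mu^2,&|e\cap e'|=1,\\
\epsilon_n\mu^2,&e\cap e'=\emptyset,
\end{cases}
\end{equation}
where $a_0=(1+CF)\mu$, $a_1=2F\sum_k\E h_k(Y,Y)^2\le a_0$ and $\epsilon_n=C(1+\max_kM_k)/M$. The first line uses \eqref{key}. In the second line the lemma gives $CF\mu$, and $F\le C\mu$ because $FM$ is bounded below.

Put $\vartheta=a_0/(n\omega^2\mu^2)\sim1/\kappa$, so that $\limsup\vartheta<1$. Choose $\ell=\lceil C_0\log n\rceil$, with $C_0$ so large that eventually $n\vartheta^\ell\le1$. For $i\ne j$ let
\[
S_{ij}=\sum_{(e_1,\dots,e_\ell)}\ \sum_{k_1,\dots,k_\ell\text{ distinct}}\ \prod_{t=1}^\ell H_{e_t}^{k_t},
\]
where the first sum runs over self-avoiding paths from $i$ to $j$ with $\ell$ edges. Write $N=n^{\ell-1}\mu^\ell\omega^{\ell-1}$. The loci are independent given $z$. Since $\ell^2/n\to0$ and $\ell^2\max_k\mu_k/\mu\to0$,
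\begin{equation}\label{first}
\E(S_{12}z_1z_2)=(1+o(1))\,\omega^2N.
\end{equation}

We show that $\E S_{12}^2\le CN^2$. Group the terms of $S_{12}^2$ by their two paths $\gamma,\gamma'$, and by the partial matching that pairs an edge of $\gamma$ with an edge of $\gamma'$ when they use the same locus. Condition on $z$, take absolute values and sum freely over the loci. Each unmatched edge $\{i,j\}$ contributes at most $\mu|z_iz_j|$, and each matched pair contributes at most the right side of \eqref{pairs}.

Let $E_0$ be the set of edges matched with themselves, and let $r=|E_0|$. The common vertices of $\gamma$ and $\gamma'$, joined by $E_0$, form disjoint \emph{segments}. Each is a subpath of both paths, possibly a single vertex. Averaging over the interior scores of a segment with $r'\ge1$ edges and ends $i,j$ gives
\[
a_0^{r'}+a_1^{r'}\omega^{r'-1}z_iz_j\le2a_0^{r'}.
\]
If the vertices 1 and 2 lie in one segment, then $\gamma=\gamma'$ and $r=\ell$. These terms total at most $2n^{\ell-1}a_0^\ell=2n\omega^2\vartheta^\ell N^2\le2N^2$.

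Otherwise there are two end segments and $d\ge0$ inner ones. Each path then has $\ell-1-r-d$ vertices not on the other. Such a vertex contributes $\E z_i^2=\omega$, unless it touches a matched edge. We bound all remaining factors $|z_i|$ by one. With $j_1$ adjacent and $j_2$ disjoint matched pairs, the average over $z$ is thus at most
\[
2^{d+2}a_0^r\mu^{2(\ell-r)}\omega^{2(\ell-1-r-d)}(C\omega^{-4})^{j_1}(\epsilon_n\omega^{-4})^{j_2}.
\]
An adjacent pair meets in a segment, and each path has at most two edges outside $E_0$ touching a given segment. So there are at most $4(d+2)$ possible adjacent pairs, and at most $\ell^2$ possible disjoint pairs. For fixed $(\gamma,\gamma',E_0)$, the sum of the last two factors over all matchings is at most
\[
(1+C\omega^{-4})^{4(d+2)}(1+\epsilon_n\omega^{-4})^{\ell^2}\le C^{d+2},
\]
since $\epsilon_n\ell^2\to0$ by (C2).

Fix the lengths $r_0,\dots,r_{d+1}$ of the segments in their order along $\gamma$. There are at most $n^{\ell-1}$ choices of $\gamma$. Each inner segment has at most $2\ell^2$ choices of positions in the two paths and of orientation. The other vertices of $\gamma'$ have at most $n^{\ell-1-r-d}$ choices. Therefore
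\[
\frac{\E S_{12}^2}{N^2}\le2+\sum_{d\ge0}C^{d+2}\Big(\frac{2\ell^2}{n\omega^2}\Big)^d\sum_{r_0,\dots,r_{d+1}\ge0}\vartheta^{r_0+\dots+r_{d+1}}=O(1).
\]

Finally take $\hat z=(0,S_{12},\dots,S_{1n})^T$. By \eqref{first} and the Cauchy--Schwarz inequality,
\[
(1+o(1))n\omega^2N=\E\{z_1\ip{\hat z}z\}\le\{n\E|\hat z|^2\,\E\cos^2(\hat z,z)\}^{1/2}\le CnN\{\E\cos^2(\hat z,z)\}^{1/2}.
\]
This proves part (c). \qed

\section{Proof of Theorem \ref{sufficient}}
Put $\varepsilon=nF$. At one locus, let $P_0$ be the law under which the $2n$ copies are iid from $\pi$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. Let $L_q$ be the likelihood ratio with respect to $P_0$ given the ancestries $q$, with the source frequencies integrated out. Let $x_i$ have entries $(g_{ia}-2\pi_a)/\sqrt{2\pi_a}$, and set
\[
U_q=2F\sum_{i<j}\theta_{ij}\ip{x_i}{x_j},\qquad \tilde L_q=\exp(U_q-\|U_q\|^2/2).
\]
Here $\|U_q\|^2=4F^2(A-1)\sum_{i<j}\theta_{ij}^2$. Hence $\tilde\Pi$ is the posterior obtained by using $\tilde L_q$ in place of $L_q$ at every locus.

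\begin{lemma}\label{expansion}
Under (C4), if $\varepsilon\le1/C$, then for all $K$ and $q$,
\[
L_q,\tilde L_q\ge\tfrac12,\qquad \|L_q-1\|+\|\tilde L_q-1\|\le C\varepsilon,\qquad |\E_0\tilde L_q-1|\le C\varepsilon^3,
\]
and $\|L_q-\tilde L_q\|\le C\varepsilon(\varepsilon^{1/2}+n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\psi_i(a)=f_{ia}/\pi_a-1$, so that $L_q=\E_f\prod_{i,c}\{1+\psi_i(X_{ic})\}$. Expand the product over subsets of the $2n$ copies. The terms are orthogonal under $P_0$, because $\sum_a\pi_a\psi_i(a)=0$. The terms of order one vanish.

Since $\E_f\psi_i(a)\psi_j(a')=F\theta_{ij}(1\{a=a'\}/\pi_a-1)$, the terms of order two from different individuals sum to $U_q$. Those within individuals have total norm at most $CF\sqrt n$.

A centred $\text{Beta}(a,b)$ variable is $\{4(a+b+1)\}^{-1}$-sub-Gaussian (Marchal \& Arbel, 2017). By (C4) and convexity, $\E|\psi_i(a)|^r\le(CrF)^{r/2}$. The squared norm of a term of order $r$ is the mean of a product of $r$ factors $\sum_a\pi_a\psi_i(a)\psi_i'(a)$, where $\psi'$ is an independent copy. By H\"older's inequality this is at most $(CrF)^r$. All terms of order $r$ therefore have total squared norm at most $\binom{2n}r(CrF)^r\le(C\varepsilon)^r$. It follows that
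\[
\|L_q-1-U_q\|\le C(\varepsilon^{3/2}+\varepsilon n^{-1/2}).
\]
The digamma function lies between $\log x-1/x$ and $\log x$, so $\E\log(f_a^{(l)}/\pi_a)\ge-1/(\alpha\pi_0)$. Jensen's inequality then gives $\log L_q\ge-2n/(\alpha\pi_0)\ge-C\varepsilon$.

Next, write
\[
U_q=F\sum_l\Big|\sum_iq_{il}x_i\Big|^2-F\sum_i\theta_{ii}|x_i|^2.
\]
Under $P_0$ the $x_i$ are independent, centred and bounded, with at most $1/\pi_0$ entries. Also $\sum_{i,l}q_{il}^2\le n$. Thus $U_q\ge-C\varepsilon$, and Hoeffding's inequality with the triangle inequality gives $\E_0|U_q|^r\le(Cr\varepsilon)^r$ for all $r\ge1$. As $\E_0U_q=0$, Taylor expansion gives $\|\tilde L_q-1-U_q\|\le C\varepsilon^2$ and $\E_0\tilde L_q=1+O(\varepsilon^3)$. All claims follow.
\end{proof}

Let $\lambda$ be any probability measure on the ancestries. Put $Z=\int L_{q'}\lambda(dq')$ and $\tilde Z=\int\tilde L_{q'}\lambda(dq')$. These satisfy the bounds of Lemma~\ref{expansion} by convexity. Write $\log Z-\log\tilde Z=(Z-\tilde Z)/\zeta$, with $\zeta\ge1/2$ between $Z$ and $\tilde Z$. For every $q$,
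\begin{equation}\label{swap}
\big|\E_0\{L_q\log(Z/\tilde Z)\}\big|\le|\E_0(Z-\tilde Z)|+2\|Z-\tilde Z\|\,\|L_q-\zeta\|\le C\varepsilon^2(\varepsilon^{1/2}+n^{-1/2}).
\end{equation}
Restoring the index of the locus,
\[
\E\KL(\Pi\,\|\,\tilde\Pi)=\sum_k\E\log\frac{L_q^k}{\tilde L_q^k}
-\E\log\frac{\int\prod_kL^k_{q'}\,\nu^{\otimes n}(dq')}{\int\prod_k\tilde L^k_{q'}\,\nu^{\otimes n}(dq')}.
\]
Each term of the sum is bounded by \eqref{swap}, with $\lambda$ a point mass at $q$. In the last term we use Lindeberg's device of exchanging one factor at a time. Step $k$ is bounded by \eqref{swap} with
\[
\lambda(dq')\propto\prod_{j<k}L^j_{q'}\prod_{j>k}\tilde L^j_{q'}\,\nu^{\otimes n}(dq'),
\]
because this measure is independent of locus $k$ given $q$. The total is at most $Cp\varepsilon^2(\varepsilon^{1/2}+n^{-1/2})$. \qed

\section{Proof of Theorem \ref{pca}}
Let $P=I-\mathbf 1\mathbf 1^T/n$ and $\sigma^2=n\tr R^2$. Here $\tr R\asymp\tr R^2\asymp p$, $F\asymp(np)^{-1/2}$ and $nF\to0$. Matrix norms and error terms refer to the operator norm. By the sub-Gaussian bound for beta variables, $\max|f^{(l)}_{ka}-\pi_{ka}|\le C\sqrt{F\log p}$ with probability tending to one.

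\paragraph{Replacing the sample weights.}
Replacing $w(\hat\pi_B)$ by $w(\pi_B)$ changes the Gram matrix by
\[
\Delta=\sum_B\phi_BPg_Bg_B^TP,\qquad \phi_B=\{w(\hat\pi_B)-w(\pi_B)\}/2.
\]
Let $\epsilon=C\sqrt{\log p/n}\le Cn^{-1/4}$. By Hoeffding's inequality, all $|\phi_B|\le\epsilon$ with probability tending to one. We may therefore reset $\phi_B$ to zero when $|\phi_B|>\epsilon$.

Given $z$, the contributions $\Delta_k$ of the loci are independent, with $\|\Delta_k\|\le C\epsilon n$. Since $\|\E(Pg_Bg_B^TP\mid z)\|\le C(1+nF)$, we also have $\|\sum_k\E(\Delta_k^2\mid z)\|\le C\epsilon^2np$. The matrix Bernstein inequality (Tropp, 2012) gives
\[
\Delta-\E(\Delta\mid z)=O_P(\epsilon\sigma\sqrt{\log n}+\epsilon n\log n)=o_P(\sigma).
\]
Under $P_0$, the mean of $\phi_BPg_Bg_B^TP$ is a multiple of $P$, by exchangeability. For a unit vector $y\perp\mathbf1$ we have $\E_0\ip y{g_B}^4\le C$. By Lemma~\ref{expansion} and the Cauchy--Schwarz inequality, the conditional mean of $\phi_B\ip y{g_B}^2$ differs from its mean under $P_0$ by at most $C\epsilon nF$. As $npF\asymp\sigma$, it follows that $\Delta$ is a multiple of $P$ plus $o_P(\sigma)$.

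\paragraph{Reduction to a spiked matrix.}
Let $x_i$ now have entries $(g_{iB}-2\pi_B)\sqrt{w(\pi_B)/2}$, over all markers. Given $(z,f)$,
\[
x_i=x_0+z_iv+e_i,\qquad v_B=\sqrt{2w(\pi_B)}\sum_{a\in B}\delta_a,
\]
where $x_0$ does not depend on $i$. The blocks $e_{ik}$ are independent and centred, with bounded entries and bounded dimension. Write $\Sigma_i$ for the covariance matrix of $e_i$.

We have $\E|v|^2=F\tr R$ and $\var|v|^2\le CpF^2$, so $|v|^2=(1+o_P(1))F\tr R$. Uniformly in $i$ and $j$,
\[
\tr(\Sigma_i\Sigma_j)=(1+o_P(1))\tr R^2,\qquad \tr\Sigma_i=\tr R+O_P(\sqrt{pF}+pF).
\]
The first estimate follows from the uniform closeness of $f$ to $\pi$. The second follows by expanding $\tr\Sigma_i=\sum_Bw(\pi_B)f_{iB}(1-f_{iB})$ around $\pi$. Hoeffding's inequality gives $\max_i\big||e_i|^2-\tr\Sigma_i\big|=O_P(\sqrt{p\log n})$. The matrix with entries $z_i\ip v{e_j}$ has norm $O_P(n|v|)=O_P(\sigma\sqrt{nF})$.

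Let $W_{ij}=\ip{e_i}{e_j}1\{i\ne j\}$ and $y=Pz/|Pz|$. Note that $|v|^2|Pz|^2/\sigma\to\sqrt{\kappa_R}$ in probability. After subtracting a multiple of $P$ and dividing by $\sigma$, the Gram matrix of \eqref{coding} is therefore
\[
\mathcal A=PWP/\sigma+\sqrt{\kappa_R}\,yy^T+o_P(1).
\]

\paragraph{Universality.}
We use the following result of Brailovskaya \& van Handel (2024, Section 2.2.1). Let $Z=Z_0+\sum_kZ_k$ be a symmetric $n\times n$ matrix, with $Z_0$ deterministic and the $Z_k$ independent, centred and of norm at most $b$. Let $Z^G$ be Gaussian with the same mean and covariance. With probability at least $1-ne^{-t}$,
\[
|\lambda_{\max}(Z)-\lambda_{\max}(Z^G)|\le C\big(\sigma_*t^{1/2}+b^{1/3}\sigma_Z^{2/3}t^{2/3}+bt\big),
\]
where $\sigma_Z^2=\|\E(Z-Z_0)^2\|$ and $\sigma_*^2=\sup_{|x|=|x'|=1}\E|\ip x{(Z-Z_0)x'}|^2$.

Apply this, given $(z,f)$, to $Z=PWP+\tau\sigma yy^T$ with $t=2\log n$. The matrix $W$ is a sum over independent loci, with $b\le Cn=o(\sigma/\log^2n)$. Its entries above the diagonal are uncorrelated, with variances $\tr(\Sigma_i\Sigma_j)=(1+o(1))\sigma^2/n$. Hence $\sigma_Z=O(\sigma)$ and $\sigma_*=O(\sigma/\sqrt n)$, and the error is $o(\sigma)$.

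Adding independent Gaussian entries to equalize the variances changes the Gaussian version of $W/\sigma$ by $o_P(1)$. It produces $1+o(1)$ times a normalized matrix from the Gaussian orthogonal ensemble, and the compression of this matrix to $\mathbf1^\perp$ is again of that form. The limit for a rank-one deformation (Benaych-Georges \& Nadakuditi, 2011) then gives, for each $\tau>0$,
\[
\lambda_{\max}(PWP/\sigma+\tau yy^T)\stackrel P\to\Lambda(\tau)=
\begin{cases}2,&\tau\le1,\\ \tau+1/\tau,&\tau>1.\end{cases}
\]

The unit vector $\hat z^{\rm PC}$ is the leading eigenvector of $\mathcal A$ on $\mathbf1^\perp$. For real $\chi$ of either sign,
\[
\lambda_{\max}(\mathcal A+\chi yy^T)\ge\lambda_{\max}(\mathcal A)+\chi\ip{\hat z^{\rm PC}}y^2.
\]
Let $n\to\infty$ and then $\chi\to0$ from both sides. Since $\Lambda$ is differentiable,
\[
\ip{\hat z^{\rm PC}}y^2\stackrel P\to\Lambda'(\sqrt{\kappa_R})=\max\{0,1-1/\kappa_R\}.
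\]
Finally $|Pz|/|z|\to1$ in probability, which completes the proof. \qed

\end{document}
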